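\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{tho}{Theorem}[section]
\newtheorem{lemm}[tho]{Lemma}
\newtheorem{coro}[tho]{Corollary}
\newtheorem{prop}[tho]{Proposition}
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\La}{\Rightarrow}
\newcommand{\ent}{\vdash_{\mathcal C}}
\newcommand{\uc}{\vdash_{\mathcal{UC}}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\Or}{\mathit{Or}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\fde}{\hfill$\Box$}

\title{The Decidable Constraint Domains for\\
Hereditary Harrop Programs with Closed Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scheme \emph{HH}($X$) adds implications and universal quantifiers to the
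goals of constraint logic programming. We determine when the correctness of an
answer constraint is decidable, for every constraint system that is the
decidable first-order theory of a structure with at least two elements. For
programs whose clauses, local ones included, have no free variables, the problem
is decidable if and only if finitely many symbols and finitely many variables
always yield finitely many inequivalent constraints. Otherwise it is
$\Sigma^0_1$-complete, already for programs with atomic constraints and no local
clauses. Hence, unlike in ordinary constraint logic programming, decidability
cannot be regained by passing to weaker primitive constraints, as long as these
include equality and the others are first-order definable from them. For a finite
signature with $N(k)$ types in $k$ variables, the problem is hard for
deterministic time $2^{N(n^{O(1)})}$. It is complete for that class if the
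$k$-variable constraints can be tabulated within such time. If local clauses may
have free variables, the problem is undecidable unless the domain is finite and
universal goals are excluded.

\medskip
\noindent\textbf{keywords:} constraint systems, hereditary Harrop formulas,
decidability, finite-variable logic, Horn formulas.
\end{abstract}

\section{Introduction}\label{Intro}

In Constraint Logic Programming (\emph{CLP}) \cite{JL}, the usual way to obtain
a decidable language is to choose the primitive constraints with care. Horn
programs over a dense order can be evaluated in closed form \cite{KKR}. So can
Horn programs over the integers with $<$ \cite{Rev}, although adding the
successor relation, which is first-order definable from $<$, makes them Turing
complete. Decidability thus depends on the primitives offered to the programmer,
as well as on the domain.

Hereditary Harrop formulas (\emph{HH}) \cite{MNPS} extend Horn clauses in
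another direction, by allowing implications and universal quantifiers in goals.
Leach, Nieva and Rodr\'{\i}guez-Artalejo \cite{LNR} joined the two extensions in
a scheme \emph{HH}($X$), which later became the basis of a constraint database
language \cite{ANSS}. They proved that every correct answer entails a
\emph{single} computed answer, whereas the classical semantics of \emph{CLP}
needs a disjunction of computed answers \cite{Mah}. They also asked for tractable
fragments of the scheme other than its two components.

Our purpose is to find out over which domains the scheme can be decided, and at
what cost. The problem we study is \emph{answer checking}: given a program
$\Delta$, a goal $G$ and a constraint $R$, does $G$ follow from $\Delta$ and $R$
in the calculus of \cite{LNR}? We treat every constraint system that is the
decidable first-order theory of a structure with at least two elements.

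The following program shows what is at stake.
\[
\begin{array}{ll}
\pr{far}(x,y)\Leftarrow x<y. &
\pr{near}(x,y)\Leftarrow (x<y\La\bot).\\
\pr{far}(x,y)\Leftarrow x<z\wedge \pr{far}(z,y).\qquad &
\pr{near}(x,y)\Leftarrow \forall z(x<z\La \pr{near}(z,y)).
\end{array}
\]
Over the rationals, each predicate has one answer up to equivalence. Over the
integers, the answers to $\pr{far}(x,y)$ say $y-x>n$ and those to
$\pr{near}(x,y)$ say $y-x\le n$, for $n\ge0$. All these constraints can be
written with three variables. We call a domain \emph{finitary} if this cannot
happen, that is, if finitely many symbols and variables always yield finitely
many inequivalent constraints.

Theorem \ref{decid} shows that this is the only obstacle. \emph{For programs
whose clauses, local ones included, have no free variables, answer checking is
decidable exactly over the finitary domains.} Over any other domain it is
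$\Sigma^0_1$-complete, even if programs contain only atomic constraints and no
local clauses. Being finitary is invariant under first-order interdefinability.
So, with equality always available, the choice of primitives no longer matters.

Theorem \ref{compl} is the quantitative form of this result. Suppose that the
signature is finite and that there are $N(k)$ types in $k$ variables, hence
$2^{N(k)}$ inequivalent constraints. Then answer checking is hard for
deterministic time $2^{N(n^{O(1)})}$. It is complete for this class if those
constraints can be tabulated within such time. For instance, it is
2EXPTIME-complete over the rational order and 3EXPTIME-complete over the atomless
Boolean algebra. In particular, no choice of domain makes the language tractable.

The proof turns the single-answer property into a programming technique. One
call yields one constraint, so a program can use constraints as data, combine
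them and compare them. The main difficulty is that a program with atomic
constraints only has Horn formulas as answers, and over many domains these cannot
express disjunction. We show that every domain either simulates disjunction or
has a property under which Palyutin's quantifier elimination \cite{Pal} makes
disjunction unnecessary. Counting $k$-variable types is a standard tool for
fixed-point logics on finite structures \cite{KV,DLW,AVV}, where all first-order
connectives are available. We compare with that work in Section \ref{Concl}.

Section \ref{Exampl} illustrates the ideas on small programs, and Section
\ref{Syntax} fixes the language. Section \ref{Data} shows how to compute with
constraints. Section \ref{Class} proves the two theorems and examines the
neighbouring fragments, including local clauses with free variables. Section
\ref{Concl} concludes. Three proofs are deferred to the Appendix.

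\section{Examples}\label{Exampl}

Informally, an answer is obtained by unfolding every call with some clause until
only constraints remain. Definition \ref{answers} makes this precise.

\begin{ex}[Sets]\label{sets}
Take inclusion as a primitive constraint, and consider
\[
\pr{big}(x).\qquad\qquad
\pr{big}(x)\Leftarrow y\subseteq x\wedge(x\subseteq y\La\bot)\wedge\pr{big}(y).
\]
Over the subsets of $\mathbb N$, the answers to $\pr{big}(x)$ say that $x$ has at
least $n$ elements, for $n\ge0$. Over the atomless Boolean algebra, each of them
is equivalent to $\top$ or to $x\not\approx0$. Both domains have a decidable
theory, but answer checking will turn out to be decidable only for the second.
\fde
\end{ex}

\begin{ex}[Using one call twice]\label{twice}
Over the rationals, let $p$ be defined by $p(x,y)\Leftarrow x<y$ and
$p(x,y)\Leftarrow y<x$. The goal $p(a,b)\wedge p(b,a)$ has the answer $a<b$,
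because its two calls may use different clauses. Now consider
\[
\forall x\forall y\exists u\exists v\,\big(
(x\approx a\La (y\approx b\La u\approx v))\wedge
(x\approx b\La (y\approx a\La u\approx v))\wedge
(u\approx v\La p(x,y))\big).
\]
This goal is classically equivalent to the first, but it contains one call. Both
of its answers are equivalent to $a<b\wedge b<a$. In this way a program can
insist that the \emph{same} constraint be used in several places.
\fde
\end{ex}

\begin{ex}[Disjunction]\label{disj}
In a linear order, $u\approx v\vee u'\approx v'$ is equivalent to
\[
(u<v\La u'\approx v')\wedge(v<u\La u'\approx v').
\]
Over an infinite set with equality alone, no program with atomic constraints has
this disjunction as an answer. Its answers are Horn formulas, so they are
preserved by direct products, and the domain is isomorphic to its square. But
$(0,0,0,1)$ and $(0,1,0,0)$ satisfy the disjunction, while their product does
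not. The same argument applies to the countable atomless Boolean algebra and to
infinite-dimensional vector spaces. Therefore arbitrary constraints cannot in
general be compiled into atomic ones.
\fde
\end{ex}

\section{Hereditary Harrop Queries over a Constraint Domain}\label{Syntax}

Throughout the paper, the \emph{domain} $\M$ is a structure whose universe $M$
has at least two elements and whose first-order theory is decidable.
\emph{Constraints} are the first-order formulas of $\M$, with equality written
$\approx$. For a finite set $\Gamma$ of constraints, $\Gamma\ent C$ means that
every assignment in $\M$ that satisfies $\Gamma$ satisfies $C$. We write $\equiv$
for equivalence in $\M$, and often identify a constraint with the relation it
defines.

We take the signature to be relational. Functions are represented by their
graphs, and nested terms are flattened with existential quantifiers. The
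\emph{atomic constraints} are $r(\bar x)$, $x\approx y$, $\top$ and $\bot$. A
\emph{Horn constraint} is built from atomic constraints by $\wedge$, $\exists$,
$\forall$ and implications with an atomic antecedent.

Clauses $D$ and goals $G$ are those of \cite{LNR}:
\[
\begin{array}{l}
D:=A\mid D_1\wedge D_2\mid G\La A\mid\forall xD\\
G:=A\mid C\mid G_1\wedge G_2\mid G_1\vee G_2\mid D\La G\mid C\La G\mid
\exists xG\mid\forall xG.
\end{array}
\]
Here $A$ is an atom $p(\bar x)$ with a program predicate $p$. In a goal, we call
the $D$ of $D\La G$ a \emph{local clause} and the $C$ of $C\La G$ a \emph{guard}.
A \emph{program} $\Delta$ is a finite set of clauses. Splitting conjunctions and
writing a fact $A$ as $\top\La A$ turns $\Delta$ into a set $\pr{elab}(\Delta)$
of clauses $\forall\bar x(G\La A)$.

The calculus $\mathcal{UC}$ of \cite{LNR} derives sequents $\Delta;\Gamma\vdash G$.
Its axioms are $\Delta;\Gamma\vdash C$ for $\Gamma\ent C$. It has the usual right
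rules for $\wedge$, $\vee$ and $\forall$. It proves $D\La G$ by adding $D$ to
$\Delta$, and $C\La G$ by adding $C$ to $\Gamma$. Its two other rules are
\[
\frac{\Delta;\Gamma,C\vdash G[y/x]\qquad\Gamma\ent\exists yC}
{\Delta;\Gamma\vdash\exists xG}\;(\exists_R)
\qquad\quad
\frac{\Delta;\Gamma\vdash\exists\bar x(\bar s\approx\bar t\wedge G)}
{\Delta;\Gamma\vdash p(\bar t)}\;(\pr{Clause})
\]
where $y$ and $\bar x$ are not free in the conclusion, and
$\forall\bar x(G\La p(\bar s))$ is a variant of a member of $\pr{elab}(\Delta)$.
Derivability is written $\Delta;\Gamma\uc G$. A satisfiable $R$ with
$\Delta;R\uc G$ is a \emph{correct answer}.

\begin{de}
A \emph{query} is a pair $(\Delta,G)$. It is \emph{closed} if no clause of
$\Delta$, and no local clause occurring in $\Delta$ or $G$, has a free variable.
The goal $G$ itself may have free variables. A closed query is \emph{primitive}
if it contains no local clause and no disjunction, and all its constraints,
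guards included, are atomic. The same terms apply to programs.
\emph{Answer checking} is the problem of deciding, given a query and a constraint
$R$, whether $\Delta;R\uc G$.
\end{de}

\begin{de}
For a finite part $\sigma$ of the signature, $B_k(\sigma)$ is the Boolean algebra
of subsets of $M^k$ defined by $\sigma$-constraints whose variables, free or
bound, are among $x_1,\dots,x_k$. The domain is \emph{finitary} if every
$B_k(\sigma)$ is finite. The minimal nonempty members of a finite $B_k(\sigma)$
are its \emph{types}.
\end{de}

Every $\omega$-categorical structure is finitary, by the Ryll-Nardzewski theorem.
Replacing finitely many symbols by first-order definitions costs a bounded number
of variables. So of two interdefinable structures, both or neither are finitary.

We shall use the following compositional description of answers.

\begin{de}\label{answers}
The sets $\Ans(\Delta,G)$ of \emph{answers} are the least sets of constraints
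such that:
\begin{enumerate}
\item $C\in\Ans(\Delta,C)$.
\item If $\alpha_i\in\Ans(\Delta,G_i)$ for $i=1,2$, then
$\alpha_1\wedge\alpha_2\in\Ans(\Delta,G_1\wedge G_2)$.
\item $\Ans(\Delta,G_i)\subseteq\Ans(\Delta,G_1\vee G_2)$ for $i=1,2$.
\item $\Ans(\Delta\cup\{D\},G)\subseteq\Ans(\Delta,D\La G)$.
\item If $\alpha\in\Ans(\Delta,G)$, then $(C\La\alpha)\in\Ans(\Delta,C\La G)$.
\item Let $Q\in\{\exists,\forall\}$ and let $y$ not be free in $\Delta$ or $QxG$.
If $\alpha\in\Ans(\Delta,G[y/x])$, then $Qy\,\alpha\in\Ans(\Delta,QxG)$.
\item $\Ans(\Delta,\exists\bar x(\bar s\approx\bar t\wedge G))\subseteq
\Ans(\Delta,p(\bar t))$ for every variant $\forall\bar x(G\La p(\bar s))$ of a
member of $\pr{elab}(\Delta)$ with $\bar x$ not free in $\Delta$ or $p(\bar t)$.
\end{enumerate}
\end{de}

Answers may be unsatisfiable. The next lemma is a reformulation, for our
constraint systems, of the soundness and completeness theorems of \cite{LNR}. A
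direct proof is in the Appendix.

\begin{lemm}\label{single}
$\Delta;\Gamma\uc G$ if and only if $\Gamma\ent\alpha$ for some
$\alpha\in\Ans(\Delta,G)$.
\end{lemm}

Consider a primitive program with clauses $\forall\bar z(G\La q(\bar z))$, where
$\bar z$ consists of distinct variables. Up to equivalence, an answer to
$q(\bar z)$ is obtained by choosing such a clause and replacing each
\emph{occurrence} of a program atom in $G$, independently, by one of its answers.

\section{Constraints as Data}\label{Data}

We now introduce programs whose arguments are relations on $M$, and translate
them into primitive programs. We then use them to enumerate a large algebra of
constraints.

\subsection{Register programs}

A \emph{Horn operator} is built like a Horn constraint, except that it may also
contain atoms $X(\bar y)$ with a relation variable $X$. These atoms may not be
antecedents. A conjunction of atomic constraints in an antecedent abbreviates
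nested implications. The first lemma generalizes Example \ref{twice}. It is a
Horn version of the classical device for merging occurrences of a subformula
\cite{FR}.

\begin{lemm}[Sharing]\label{share}
Every Horn operator can be transformed in polynomial time into an equivalent one
in which each of its relation variables occurs exactly once.
\end{lemm}
\begin{proof}
Rename bound variables apart, move the quantifiers to the front, and distribute
implications over conjunctions. The matrix becomes a conjunction of formulas
$\gamma\La E$, where $\gamma$ is a conjunction of atomic constraints and $E$ is an
atomic constraint or an atom $X(\bar y)$. Let $\gamma_i\La X(\bar y_i)$, for
$i\in I$, be the conjuncts that contain $X$. Replace them by
\[
\forall\bar z\,\exists u\exists v\,\Big(\bigwedge_{i\in I}
(\gamma_i\wedge\bar z\approx\bar y_i\La u\approx v)\;\wedge\;
(u\approx v\La X(\bar z))\Big)
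\]
with new variables $\bar z,u,v$. For a given $\bar z$, if some
$\gamma_i\wedge\bar z\approx\bar y_i$ holds, then $u\approx v$ is forced and
$X(\bar z)$ is required. Otherwise $u$ and $v$ can be chosen distinct and nothing
is required. So the replacement preserves equivalence. Do it for each $X$.
\end{proof}

\begin{de}
A \emph{register program} has predicates whose arguments, called
\emph{registers}, are relations on $M$ of fixed arities. It is a finite set of
rules
\[
Q(\Phi_1,\dots,\Phi_r)\leftarrow Q_1(\bar X_1),\dots,Q_s(\bar X_s),\ \Psi
\qquad(r,s\ge0).
\]
The relation variables listed in $\bar X_1,\dots,\bar X_s$ are pairwise distinct
and include all those of the rule. Each $\Phi_j(\bar y_j)$ is a Horn operator,
and the \emph{test} $\Psi$ is a Horn operator without free individual variables.
If the facts $Q_i(\bar S_i)$ are derivable and $\Psi$ is true when each
$\bar X_i$ denotes $\bar S_i$, then $Q(S_1,\dots,S_r)$ is \emph{derivable}, where
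$S_j$ is the relation then defined by $\Phi_j$. The \emph{code} of this fact is
the relation
\[
Z(u_1,v_1,\bar y_1,\dots,u_r,v_r,\bar y_r)\;\equiv\;
\bigwedge_{j=1}^r\big(u_j\approx v_j\La S_j(\bar y_j)\big).
\]
\end{de}

\begin{lemm}[Simulation]\label{simul}
A register program can be translated in polynomial time into a primitive program
with a predicate $q$ for each $Q$, so that the nonempty relations defined by
answers to $q(\bar z)$ are exactly the codes of the derivable facts for $Q$.
\end{lemm}
\begin{proof}
A code $Z$ is nonempty, since each $u_j$ can be chosen different from $v_j$. For
the same reason, $S_j(\bar y_j)$ is equivalent to the result of existentially
quantifying all variables other than $\bar y_j$ in
$u_j\approx v_j\wedge Z(u_1,v_1,\bar y_1,\dots,u_r,v_r,\bar y_r)$.

Given a rule, take a new relation variable $Z_i$ for the code of its $i$-th body
atom. Replace each variable of $\bar X_i$ by the formula that reads it from $Z_i$,
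and call the results $\Phi'_j$ and $\Psi'$. Form the Horn operator
\[
\Theta(\bar z)\;=\;\bigwedge_{i=1}^s\exists\bar z_i\,Z_i(\bar z_i)\;\wedge\;\Psi'
\;\wedge\;\bigwedge_{j=1}^r\big(u_j\approx v_j\La\Phi'_j(\bar y_j)\big).
\]
If some $Z_i$ is empty, so is $\Theta$. If every $Z_i$ is a code, then $\Theta$
is empty when the test fails, and is the code of the head when it succeeds.

Apply Lemma \ref{share} to $\Theta$, and replace the only occurrence of each
$Z_i$ by $q_i$. Use the resulting goal as the body of a clause for $q(\bar z)$.
An answer obtained from this clause is the value of $\Theta$ at one answer for
each $q_i$, and every such value is obtained. The two inclusions now follow by
induction on answers and on derivations, respectively.
\end{proof}

\subsection{The cover property}

A register can only be used positively. To use a relation $\varphi(\bar x)$ as an
antecedent too, we keep with it the relation
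\[
\varphi^-(\bar x,u,v)\;=\;(\varphi(\bar x)\La u\approx v).
\]
Indeed, for new variables $u,v$ and any formula $\Psi$,
\begin{equation}\label{guard}
\varphi\La\Psi\;\equiv\;
\exists u\exists v\,\big(\varphi^-\wedge(u\approx v\La\Psi)\big).
\end{equation}

Let $H_x(\varphi,\psi)$ abbreviate
$\exists x\varphi\wedge\forall x(\varphi\La\psi)$. The \emph{h-formulas} of
Palyutin \cite{Pal} are generated from the atomic constraints by $\wedge$ and the
operations $H_x$. Note that $H_x(\varphi,\top)\equiv\exists x\varphi$ and
$H_x(\top,\psi)\equiv\forall x\psi$. We have
\begin{equation}\label{minus}
(\varphi\wedge\psi)^-\;\equiv\;\varphi\La\psi^-,\qquad\qquad
H_x(\varphi,\psi)^-\;\equiv\;
\forall x\big(\varphi\La\exists x(\varphi\wedge\psi^-)\big).
\end{equation}
In the second equivalence, both sides are true if $\exists x\varphi$ is false.
Otherwise both say that $u\approx v$ or $\exists x(\varphi\wedge\neg\psi)$. By
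(\ref{guard}), (\ref{minus}) and induction, for every h-formula $\varphi$ both
$\varphi$ and $\varphi^-$ are equivalent to Horn constraints.

The next condition also goes back to \cite{Pal}. It is called the simple cover
property in \cite[Section 2]{DFV}.

\begin{de}
$\M$ has the \emph{cover property} if, for all $n\ge1$, all h-formulas
$\varphi,\psi_1,\dots,\psi_n$ and all tuples of variables $\bar y$,
\[
\bigwedge_{i=1}^n\exists\bar y(\varphi\wedge\neg\psi_i)\;\ent\;
\exists\bar y(\varphi\wedge\neg\psi_1\wedge\dots\wedge\neg\psi_n).
\]
\end{de}

Let $\Or(u,v,u',v')$ be the constraint $u\approx v\vee u'\approx v'$. Any failure
of the cover property provides a substitute for it.

\begin{lemm}\label{coin}
If the cover property fails, there are Horn constraints $R_0(\bar p)$ and
$K(\bar p,u,v,u',v')$, and a tuple $\bar p_0$ of elements satisfying $R_0$, such
that $R_0,\Or\ent K$ and $K(\bar p_0,u,v,u',v')\equiv\Or$.
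\end{lemm}
\begin{proof}
Take a counterexample with $n$ least, so that $n\ge2$. Let $\bar p$ list its free
variables, and let $\bar p_0$ be values at which it fails. Put
\begin{align*}
R_0&=\exists\bar y(\varphi\wedge\neg\psi_1)\wedge
\exists\bar y(\varphi\wedge\neg\psi_2\wedge\dots\wedge\neg\psi_n),\\
K&=\exists\bar y\Big(\varphi\wedge(\psi_1\La u\approx v)\wedge
\bigwedge_{i=2}^n(\psi_i\La u'\approx v')\Big).
\end{align*}
Both can be written as Horn constraints by (\ref{guard}), reading $\neg\psi$ as
$\psi\La\bot$. The tuple $\bar p_0$ satisfies the first conjunct of $R_0$ by
assumption, and the second by the minimality of $n$.

Assume $R_0$. If $u'\approx v'$, a witness for the first conjunct of $R_0$ is a
witness for $K$. If $u\approx v$, a witness for the second conjunct is one. Hence
$R_0,\Or\ent K$. At $\bar p_0$, every $\bar y$ that satisfies $\varphi$ satisfies
some $\psi_i$, so there $K$ implies $\Or$.
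\end{proof}

From now on, \emph{if the cover property fails}, we allow $\Or$ to occur in Horn
operators like an atomic constraint, but never as an antecedent. If the cover
property holds, nothing is added. Register programs formed under this convention
are called \emph{admissible}.

\begin{lemm}[Translation]\label{transl}
There are a Horn constraint $R_0(\bar p)$ and a tuple $\bar p_0$ satisfying it,
depending only on $\M$, with the following property. An admissible register
program can be translated in polynomial time into a primitive program $\Delta$,
with a predicate $q(\bar p,\bar z)$ for each $Q$, such that:
\begin{enumerate}
\item The nonempty relations obtained by setting $\bar p=\bar p_0$ in answers to
$q(\bar p,\bar z)$ are exactly the codes of the derivable facts for $Q$.
\item If $Q$ has no arguments, it is derivable if and only if
$\Delta;R_0\uc q(\bar p)$.
\end{enumerate}
One can take $\bar p$ empty and $R_0=\top$ if $\M$ has the cover property, or
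$\Or$ is equivalent to a Horn constraint, or the theory of $\M$ is model complete.
\end{lemm}
\begin{proof}
If the cover property holds, or $\Or$ can be replaced by an equivalent Horn
constraint, use Lemmas \ref{simul} and \ref{single}.

Otherwise take $R_0$, $K$ and $\bar p_0$ from Lemma \ref{coin}. The constructions
of Lemmas \ref{share} and \ref{simul} still apply, and they never move $\Or$ into
an antecedent. In the program they produce, give every predicate the additional
arguments $\bar p$, passed on unchanged, and replace $\Or$ by $K$. The new answers
are the formulas $\alpha[K/\Or]$, where $\alpha$ is an old answer. At $\bar p_0$
the two are equivalent, which proves item 1.

For item 2, the old answers $\alpha$ are sentences, and $Q$ is derivable exactly
when one of them is true. If $\alpha$ is true, then $R_0\ent\alpha[K/\Or]$,
because $\Or$ occurs only positively and $R_0,\Or\ent K$. Conversely, if
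$R_0\ent\alpha[K/\Or]$, evaluating at $\bar p_0$ shows that $\alpha$ is true. Now
apply Lemma \ref{single}.

Finally, suppose that the theory is model complete and the cover property fails.
The set of $\bar p$ at which $K$ defines $\Or$ is nonempty and has an existential
definition. So it contains a nonempty set defined by an existentially quantified
conjunction of literals, which is a Horn constraint $E(\bar p)$. Then
$\Or\equiv\exists\bar p(E\wedge K)$, and the first case applies.
\end{proof}

\subsection{An algebra of constraints}

Fix $k$ and a finite $\sigma$. Let $\Alg\subseteq B_k(\sigma)$ be generated from
the atomic $\sigma$-constraints in $x_1,\dots,x_k$ by $\wedge$, by
$H_{x_1},\dots,H_{x_k}$ and, if the cover property fails, by $\neg$. In both
cases $\Alg$ is large. The first part of the next lemma is Palyutin's elimination
argument \cite{Pal}, which introduces no new variables.

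\begin{lemm}\label{large}
\begin{enumerate}
\item Every member of $B_k(\sigma)$ is a Boolean combination of members of $\Alg$.
In particular, $\Alg$ is infinite if $B_k(\sigma)$ is.
\item Suppose that $B_k(\sigma)$ is finite, with $N$ types. If the cover property
holds, let $\varphi_1,\dots,\varphi_L$ list the nonempty members of $\Alg$ in an
order that extends inclusion. If it fails, let them list the minimal nonempty
members. Then $L\ge N$, and
$\varphi_j\not\subseteq\varphi_1\cup\dots\cup\varphi_{j-1}$ for every $j$.
\end{enumerate}
\end{lemm}
\begin{proof}
If the cover property fails, then $\Alg=B_k(\sigma)$ and both claims are clear.
Assume that it holds.

For 1, it suffices to show that the Boolean closure of $\Alg$ is closed under
each $\exists x_j$. Use disjunctive normal form. For
$\varphi,\psi_1,\dots,\psi_n\in\Alg$ and $n\ge0$, the cover property gives
\[
\exists x_j\Big(\varphi\wedge\bigwedge_{i=1}^n\neg\psi_i\Big)\;\equiv\;
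H_{x_j}(\varphi,\top)\wedge\bigwedge_{i=1}^n\neg H_{x_j}(\varphi,\psi_i).
\]

For 2, send each type to the least member of $\Alg$ that contains it. By 1, any
two types are separated by a member of $\Alg$. So this map is injective and
$L\ge N$. Each $\varphi_j$ is nonempty and is contained in no $\varphi_i$ with
$i<j$. By the cover property for $\bar y=x_1,\dots,x_k$, it is not contained in
their union.
\end{proof}

An admissible register program can compute in $\Alg$. We store
$\varphi\in\Alg$ in two registers, $\varphi$ and $\varphi^-$. By (\ref{guard}),
a stored element may be used as an antecedent. For each generating operation,
both registers of the result are given by Horn operators of size polynomial in
$k$. This is immediate for the atomic constraints, and follows from (\ref{minus})
for $\wedge$ and $H_x$. For negation we use
\[
\neg\varphi\;\equiv\;\varphi\La\bot,\qquad\qquad
(\neg\varphi)^-\;\equiv\;
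\exists u'\exists v'\big(\Or(u,v,u',v')\wedge(u'\approx v'\La\varphi)\big).
\]
The conditions $\varphi\subseteq\psi$ and $\varphi\not\subseteq\psi$ are expressed
by the tests
\[
\forall\bar x(\varphi\La\psi)\qquad\text{and}\qquad
\exists\bar x(\varphi\wedge(\psi\La\bot)).
\]
Equality is a conjunction of two inclusions. A rule with an inequality stands for
two rules with a non-inclusion.

List the generators and operations of $\Alg$ as binary operations
$f_1,\dots,f_m$, some of which ignore arguments. For fixed $\sigma$, the number
$m$ is polynomial in $k$. The rules
\[
\pr{El}(\top)\leftarrow\qquad\qquad
\pr{El}(f_i(a,b))\leftarrow\pr{El}(a),\pr{El}(b)\qquad(1\le i\le m)
\]
derive exactly the elements of $\Alg$. We may therefore use variables over $\Alg$
as in Datalog. A repeated variable, a constant or a term $f_i(a,b)$ in a body atom
is replaced by a new variable and an equality test. Then $\pr{El}(a)$ is added for
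each variable $a$ that occurs in no body atom.

The next lemma adapts the enumeration of a finitely generated structure by a
recursive program, known from the logic of programs \cite{Lip,Urz}.

\begin{lemm}[Enumeration]\label{enum}
There is a sequence $e_0=\top,e_1,\dots$ of distinct elements of $\Alg$ that is
infinite if $\Alg$ is infinite, and lists all of $\Alg$ otherwise. An admissible
register program, constructible in time polynomial in $k$ for fixed $\sigma$,
defines its successor relation $\pr{Next}$ and its last element $\pr{Last}$, if
there is one.
\end{lemm}
\begin{proof}
Given $e_0,\dots,e_n$, take the lexicographically least $(s,t,i)$ with $s,t\le n$
such that $f_i(e_s,e_t)\notin\{e_0,\dots,e_n\}$, and let $e_{n+1}$ be this value.
If there is no such triple, the sequence ends. It is then closed under the
operations, so it lists $\Alg$. Consider these rules, for $1\le i\le m$:
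\[
\begin{array}{lcl}
\pr{Le}(\top,\top)&\leftarrow&\\
\pr{Le}(e',e')&\leftarrow&\pr{Next}(e,e')\\
\pr{Le}(a,e')&\leftarrow&\pr{Le}(a,e),\ \pr{Next}(e,e')\\
\pr{New}(a,\top)&\leftarrow&a\ne\top\\
\pr{New}(a,e')&\leftarrow&\pr{New}(a,e),\ \pr{Next}(e,e'),\ a\ne e'\\
\pr{Scan}_1(e,\top,\top)&\leftarrow&\pr{Le}(e,e)\\
\pr{Scan}_{i+1}(e,a,b)&\leftarrow&\pr{Scan}_i(e,a,b),\ \pr{Le}(f_i(a,b),e)\\
\pr{Scan}_1(e,a,b')&\leftarrow&\pr{Scan}_{m+1}(e,a,b),\ \pr{Next}(b,b'),\ \pr{Le}(b',e)\\
\pr{Scan}_1(e,a',\top)&\leftarrow&\pr{Scan}_{m+1}(e,a,e),\ \pr{Next}(a,a'),\ \pr{Le}(a',e)\\
\pr{Next}(e,f_i(a,b))&\leftarrow&\pr{Scan}_i(e,a,b),\ \pr{New}(f_i(a,b),e)\\
\pr{Last}(e)&\leftarrow&\pr{Scan}_{m+1}(e,e,e).
\end{array}
\]
The intended facts for the auxiliary predicates are as follows.
$\pr{Le}(a,e_n)$ says that $a$ is among $e_0,\dots,e_n$, and $\pr{New}(a,e_n)$
says that it is not. $\pr{Scan}_i(e_n,e_s,e_t)$ says that $s,t\le n$, and that
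every triple $(s',t',i')$ before $(s,t,i)$, with $s',t'\le n$ and $i'\le m$, has
its value among $e_0,\dots,e_n$.

The intended facts are closed under the rules, so no others are derivable.
Conversely, suppose that $\pr{Next}(e_j,e_{j+1})$ has been derived for all $j<n$.
The first five rules derive all intended facts $\pr{Le}(a,e_n)$ and
$\pr{New}(a,e_n)$. The next four derive the intended facts
$\pr{Scan}_i(e_n,e_s,e_t)$ in lexicographic order. The last two then give
$\pr{Next}(e_n,e_{n+1})$ or $\pr{Last}(e_n)$. Induction on $n$ finishes the proof.
\end{proof}

\section{A Classification of Constraint Domains}\label{Class}

\subsection{Decidability}

The upper bounds come from bottom-up evaluation.

\begin{lemm}\label{upper}
Let a closed query and a constraint $R$ have total size $n$ and constraint
symbols in $\sigma$, and let $k=2n$. Up to renaming the variables of the input,
every answer to the query defines a member of $B_k(\sigma)$. If this algebra is
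finite, those members can be computed and $R$ can be checked. The number of
operations and comparisons in $B_k(\sigma)$ that this takes is polynomial in $2^n$
and $|B_k(\sigma)|$.
\end{lemm}
\begin{proof}
Let the variables of the input be among $x_1,\dots,x_n$. For each set $\Theta$ of
local clauses of the query, and each goal $G'$ that is $\top$ or occurs in the
query, let $S(\Theta,G')$ be the set of relations defined by
$\Ans(\Delta\cup\Theta,G')$.

As all clauses are closed, we can take $y=x$ in item 6 of Definition
\ref{answers}. In item 7 we need not rename the clause
$\forall\bar x(G''\La p(\bar s))$. An answer $\alpha$ to $G''$ has its free
variables among $\bar x$, and the resulting answer to $p(\bar t)$ is equivalent to
\[
\exists\bar z\big(\bar z\approx\bar t\wedge
\exists\bar x(\bar s\approx\bar z\wedge\alpha)\big),
\]
with $\bar z$ taken from $x_{n+1},\dots,x_{2n}$.

So the sets $S(\Theta,G')$ are the least subsets of $B_k(\sigma)$ closed under
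$2^n n^{O(1)}$ rules. Each rule has at most two premises and uses $O(n)$
operations. Apply the rules until no new relation appears, comparing relations by
the decision procedure for $\M$. By Lemma \ref{single}, it remains to test whether
$R$ is contained in a member of $S(\emptyset,G)$.
\end{proof}

\begin{tho}[Decidability]\label{decid}
Let $\M$ have at least two elements and a decidable first-order theory. The
following are equivalent:
\begin{enumerate}
\item $\M$ is finitary.
\item Answer checking is decidable for closed queries.
\item Answer checking is decidable for primitive queries.
\item Every closed query has finitely many answers up to equivalence.
\item Every primitive query has a finite set of answers whose disjunction is
entailed by each of its answers.
\end{enumerate}
If they fail, answer checking for primitive queries is $\Sigma^0_1$-complete,
even when $R$ is the fixed Horn constraint $R_0$ of Lemma \ref{transl}.
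\end{tho}
\begin{proof}
By Lemma \ref{upper}, 1 implies 2 and 4. These imply 3 and 5, respectively. By
Lemma \ref{single}, answer checking is always recursively enumerable.

Suppose that 1 fails, and fix $k$ and $\sigma$ with $B_k(\sigma)$ infinite. By
Lemmas \ref{large} and \ref{enum}, $\pr{Next}$ is the successor relation of an
infinite sequence of distinct elements that starts at $\top$. Take a two-counter
machine started with empty counters. Use a predicate $S_s$ for each state $s$,
and the fact $S_{s_0}(\top,\top)$ for the initial state. An instruction at $s$
that increments the first counter and goes to $t$ gives the rule
\[
S_t(a',b)\leftarrow S_s(a,b),\ \pr{Next}(a,a').
\]
An instruction that goes to $t$ if the first counter is zero, and otherwise
decrements it and goes to $t'$, gives
\[
S_t(\top,b)\leftarrow S_s(\top,b)\qquad\qquad
S_{t'}(a',b)\leftarrow S_s(a,b),\ \pr{Next}(a',a).
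\]
Treat the second counter likewise, and add $\pr{Accept}\leftarrow S_h(a,b)$ for
the halting state $h$. Then $S_s(e_i,e_j)$ is derivable exactly when the machine
reaches $s$ with counter values $i,j$. By Lemma \ref{transl}, the machine halts if
and only if $\Delta;R_0\uc\pr{accept}(\bar p)$. Halting is $\Sigma^0_1$-complete
\cite{Min}, so the last claim holds and 3 fails.

To refute 5, take the rules for $\pr{El}$ and the rule
\[
\pr{Sep}\big(\varphi(\bar x)\wedge(\varphi(\bar y)\La\bot)\big)\leftarrow
\pr{El}(\varphi).
\]
In the answers to $\pr{sep}(\bar p,u,v,\bar x,\bar y)$, set $\bar p=\bar p_0$ and
give $u,v$ distinct values. By Lemma \ref{transl}, the relations so obtained are
$\varphi(\bar x)\wedge\neg\varphi(\bar y)$ for $\varphi\in\Alg$. If 5 held, all of
them would be covered by those with $\varphi$ in some finite set $F$. Two tuples
lying in the same members of $F$ would then lie in the same members of $\Alg$. So
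$\Alg$ would be finite, a contradiction.
\end{proof}

Item 5 is the closed-form property sought for constraint databases \cite{KKR}.
Thus there is no domain for which closed queries can be decided although
bottom-up evaluation sometimes fails to terminate.

When $R_0=\top$ and $\bar p$ is empty, the goal $\pr{accept}$ has no variables.
The lower bounds of this section then apply also to the question whether a goal
has any correct answer. By Lemma \ref{transl} and Example \ref{disj}, this covers
all model-complete domains and all domains with a strict linear order among their
primitives. It covers every domain if non-atomic constraints are allowed in
programs, since $\Or$ can then be left in place.

\subsection{Complexity}

Assume now that $\M$ is finitary and its signature is finite. Write $B_k$ for the
algebra of the whole signature and $N(k)$ for its number of types, so that
$|B_k|=2^{N(k)}$. Define
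\[
\mathrm{T}(\M)=\bigcup_{c\ge1}\mathrm{DTIME}\big(2^{N(n^c)}\big).
\]
Products of types are nonempty and pairwise disjoint, and equality gives at least
two types in two variables. Hence
\begin{equation}\label{growth}
N(k+j)\ge N(k)N(j)\qquad\text{and}\qquad N(k)\ge2^{\lfloor k/2\rfloor}.
\end{equation}
So $\mathrm{T}(\M)$ contains 2EXPTIME and absorbs polynomial changes of the
running time.

We call $\M$ \emph{tabulable} if, for some $c$, a copy of $B_k$ can be computed
from $k$ in time $O(2^{N(k^c)})$. The copy consists of tables for $\wedge$, $\neg$
and $\exists x_1,\dots,\exists x_k$, together with the elements defined by the
atomic constraints.

Under the cover property, $\Alg$ may be exponentially smaller than $B_k$, so
counting along $\pr{Next}$ does not give the right lower bound. Instead we use
elements of $\Alg$ as addresses in a memory. Let $\varphi_1,\dots,\varphi_L$ be as
in Lemma \ref{large}, and put
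\[
\theta_j(\bar x,\bar y)=\varphi_j(\bar x)\wedge\varphi_{L+1-j}(\bar y).
\]
For a finite alphabet $\Lambda$, we store a word $w\in\Lambda^L$ in the registers
\[
W_a(\bar x,\bar y)=\bigwedge_{j\,:\,w_j\ne a}\neg\theta_j(\bar x,\bar y)
\qquad(a\in\Lambda).
\]

\begin{lemm}[Memory]\label{memory}
$w_j=a$ if and only if $\exists\bar x\exists\bar y(\theta_j\wedge W_a)$ is true.
\end{lemm}
\begin{proof}
If $w_j\ne a$, then $\neg\theta_j$ is a conjunct of $W_a$ and the sentence is
false. Suppose $w_j=a$. By Lemma \ref{large}, choose $\bar x$ in $\varphi_j$ and
in no earlier member of the list. Choose $\bar y$ in the same way for
$\varphi_{L+1-j}$. If $\theta_i(\bar x,\bar y)$ holds, then $i\ge j$ and
$L+1-i\ge L+1-j$, so $i=j$. Hence $(\bar x,\bar y)$ satisfies
$\theta_j\wedge W_a$.
\end{proof}

We need two standard results. First, for $S(n)\ge n$, every language decidable in
deterministic time $2^{S(n)}$ is accepted by a one-tape alternating machine in
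space $O(S(n))$ \cite{CKS}. Second, consider finite structures equipped with a
successor relation and its first and last elements. Every polynomial-time query on
them is defined by a Datalog program that uses the given relations and their
complements \cite{Pap}; see also \cite[Chapter 17]{AHV}.

\begin{tho}[Complexity]\label{compl}
Let $\M$ be a finitary domain with a finite signature. Answer checking for
primitive queries is hard for $\mathrm{T}(\M)$ under polynomial-time many-one
reductions, even for $R=R_0$. If $\M$ is tabulable, answer checking is complete
for $\mathrm{T}(\M)$, both for primitive and for closed queries.
\end{tho}
\begin{proof}
The upper bound follows from Lemma \ref{upper} and (\ref{growth}), performing the
operations by table lookup.

For the lower bound, take a language in $\mathrm{T}(\M)$ and a one-tape
alternating machine that accepts it in space $O(N(n^c))$. We may assume that its
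tape is infinite to the right only, that each state is accepting, existential or
universal, and that it has two transition functions. Given an input of length $n$,
use (\ref{growth}) to choose $k$, polynomial in $n$, such that $N(k)-2$ exceeds
both $n$ and the space bound. We build an admissible register program over the
algebra $\Alg$ for this $k$, starting with the rules of Lemma \ref{enum}.

\emph{Positions.} The list $\varphi_1,\dots,\varphi_L$ can be computed in
polynomial time from the finite structure
$(\Alg,\subseteq,\pr{Next},\top,\pr{Last})$, breaking ties by the order of the
enumeration. The complements of these relations are definable by our tests. For
example, $\pr{Next}(a,b)$ fails exactly when $\pr{Last}(a)$ holds, or
$\pr{Next}(a,b')$ holds for some $b'\ne b$. So a Datalog program independent of
$k$ defines the first and last members of the list, its successor relation, and
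the pairs $(\varphi_j,\varphi_{L+1-j})$. We represent position $j$ by $\varphi_j$.
A rule can then move to a neighbouring position, use $\theta_j$ and
$\neg\theta_j$ in Horn operators, and test $w_j=a$ by Lemma \ref{memory}.

\emph{Words.} An auxiliary predicate starts at position $1$ with $W_a=\top$ for
all $a$. At position $j$ it has a rule for each letter $a$, which replaces $W_b$
by $W_b\wedge\neg\theta_j$ for all $b\ne a$ and advances. At position $L$ these
rules derive $\pr{Word}$ instead of advancing. Thus $\pr{Word}$ holds exactly of
the stored forms of the words in $\Lambda^L$.

\emph{Conditions on words.} A single test checks the letter at some position.
Suppose instead that a condition on letters of one, two or three words is
required at all positions $j$, and involves only the positions $j-1,j,j+1$. We use
an auxiliary predicate that holds a position and these words. It starts at
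position $1$ with words supplied by other predicates. It has one rule for each
permitted combination of letters, which tests the combination, passes the words on
unchanged, and advances. The two end positions have their own rules. In all these
rules each word comes from one body atom, as register programs require.

\emph{Configurations.} Let $\Lambda$ consist of the tape symbols, the pairs of a
state and a tape symbol, and an end marker. A configuration is a word with markers
at positions $1$ and $L$. For $d=1,2$, the $d$-th transition function gives a map
$F_d:\Lambda^3\to\Lambda$ in the usual way. Let $w^{(d)}$ agree with $w$ at the
ends and have the letter $F_d(w_{j-1},w_j,w_{j+1})$ at every other position $j$.
For a configuration $w$, this is its $d$-th successor, except that no state
remains if the head moves onto a marker. By the previous paragraph, we can
implement the rules
\[
\begin{array}{lcl}
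\pr{Acc}(w)&\leftarrow&\pr{Word}(w),\ w\text{ contains an accepting state}\\
\pr{Acc}(w)&\leftarrow&\pr{Word}(w),\ \pr{Acc}(w'),\ w'=w^{(d)},\
w\text{ contains an existential state}\\
\pr{Acc}(w)&\leftarrow&\pr{Word}(w),\ \pr{Acc}(w'),\ \pr{Acc}(w''),\
w'=w^{(1)},\ w''=w^{(2)},\\
&&w\text{ contains a universal state}\\
\pr{Accept}&\leftarrow&\pr{Acc}(w),\ w\text{ is the initial configuration.}
\end{array}
\]
The last condition needs $O(n)$ auxiliary predicates to read the input, and one
loop to check the remaining blanks.

A word without a state never satisfies $\pr{Acc}$. By induction, a configuration
satisfies $\pr{Acc}$ exactly when it has a finite accepting computation tree that
stays within the $L-2$ available cells. Since $L\ge N(k)$, $\pr{Accept}$ is
derivable exactly when the machine accepts the input. The program is built in time
polynomial in $n$ and $k$, and Lemma \ref{transl} completes the reduction.
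\end{proof}

\begin{coro}\label{inst}
For primitive queries, and also for closed queries, answer checking is:
\begin{enumerate}
\item 2EXPTIME-complete over $(\mathbb Q,<)$, over an infinite set with equality,
over the random graph, and over every finite structure with a finite signature and
at least two elements;
\item 3EXPTIME-complete over the countable atomless Boolean algebra;
\item decidable over the equivalence relation with one class of each positive
finite size, which is not $\omega$-categorical;
\item $\Sigma^0_1$-complete over $(\mathbb Z,<)$ and over
$(\mathcal P(\mathbb N),\subseteq)$.
\end{enumerate}
\end{coro}
\begin{proof}
All these structures have decidable theories. In 1, the $k$-tuples fall into
$2^{O(k^2)}$ orbits under automorphisms. In 2 there are $2^{2^k}-1$ orbits, each
determined by the set of nonzero meets of the variables and their complements. The
value of a Boolean term can be defined by reusing three extra variables, so here
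$N(k+3)\ge2^{2^k}-1$. Together with (\ref{growth}), this identifies
$\mathrm{T}(\M)$ as 2EXPTIME in 1 and as 3EXPTIME in 2.

In both cases the orbits and their projections can be listed explicitly. Then
$B_k$ can be generated inside the power set of the set of orbits, in time
$2^{2^{O(k^2)}}$ and $2^{2^{O(2^k)}}$ respectively. So these domains are
tabulable.

In 3, the $k$-pebble game shows that the $k$-variable constraints satisfied by a
tuple depend only on its atomic type and on the sizes of its classes, truncated at
$k$. So the domain is finitary. In 4, the program of the Introduction and Example
\ref{sets} have infinitely many inequivalent answers. Now apply Theorems
\ref{decid} and \ref{compl}.
\end{proof}

\subsection{The neighbouring fragments}\label{Other}

Primitive queries add two constructs to \emph{CLP}, namely universal goals and
guards. Neither can be omitted from Theorem \ref{decid}.

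\begin{prop}\label{sharp}
Over $(\mathbb Z,<)$, answer checking is decidable for primitive queries without
universal goals, and for primitive queries without guards.
\end{prop}

In the other direction, little remains decidable when local clauses may have free
variables. The first part of the next statement is essentially the known
undecidability of function-free intuitionistic logic with $\forall$ and $\La$; see
\cite{SUZ}. Both propositions are proved in the Appendix.

\begin{prop}\label{open}
For unrestricted queries, answer checking is undecidable over every domain. For
queries without universal goals, it is decidable if and only if $M$ is finite.
\end{prop}

\section{Conclusions and Future Work}\label{Concl}

For the decidable theory of a structure with at least two elements, the number of
inequivalent $k$-variable constraints determines whether closed \emph{HH}($X$)
queries can be decided. For tabulable domains it also determines their
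complexity. Both results hold already when programs use only atomic constraints.

The closest earlier results concern logics with all first-order connectives. On a
class of finite structures, positive inductions are bounded exactly when there are
finitely many $k$-variable types for every $k$ \cite{KV,DLW}. Otherwise least fixed
points define arbitrarily long initial segments of arithmetic; see \cite{BK}.
Abiteboul, Vardi and Vianu \cite{AVV} relate fixed-point logics to machines whose
resources are measured by the number of types. Jin and Mathur \cite{JM} show that
asking for a true sentence in a regular tree language of first-order sentences
captures EXPTIME on finite ordered structures. The answers to a closed query
essentially form such a language, and Lemma \ref{upper} is the same kind of
bottom-up evaluation as their upper bound. Our lower bounds apply to arbitrary
domains, ordered or not, and generate only Horn formulas. The alternative between
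finiteness and arithmetic goes back to Lipton \cite{Lip}, for programs that compute
with elements of a structure. Here the data are the constraints themselves.

Several questions remain open. We do not know whether $R_0$ can always be taken to
be $\top$, so the existence of an answer to a primitive query is classified only
under the hypotheses at the end of Lemma \ref{transl}. We have not treated
incomplete or intuitionistic constraint systems, which \cite{LNR} also allows. Nor
have we exhibited a polynomial-time fragment. Our results show that, over the
domains considered here, such a fragment must restrict the form of programs, since
restricting the domain and its primitive constraints is never enough.

\appendix
\section*{Appendix}

\subsection*{Proofs of results from Section \ref{Syntax}}

\noindent\emph{Lemma \ref{single}.} $\Delta;\Gamma\uc G$ if and only if
$\Gamma\ent\alpha$ for some $\alpha\in\Ans(\Delta,G)$.

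\begin{proof}
The items of Definition \ref{answers} correspond to the rules of $\mathcal{UC}$.
They are invariant under injective renaming of variables.

From left to right, use induction on the proof. For $(\exists_R)$, the induction
hypothesis gives an answer $\alpha$ to $G[y/x]$ with $\Gamma,C\ent\alpha$. Since
$\Gamma\ent\exists yC$ and $y$ is not free in $\Gamma$, we get
$\Gamma\ent\exists y\alpha$. For the universal rule, $\Gamma\ent\alpha$ gives
$\Gamma\ent\forall y\alpha$, because $y$ is not free in $\Gamma$. For a guard,
$\Gamma,C\ent\alpha$ gives $\Gamma\ent C\La\alpha$. The other cases are immediate.

From right to left, use induction on the generation of $\alpha$, for all $\Gamma$
at once. Rename the variables introduced in items 6 and 7 so that they are not free
in $\Gamma$. Suppose that $\Gamma\ent\exists y\alpha$, where $\alpha$ is an answer
to $G[y/x]$. Since $\Gamma,\alpha\ent\alpha$, the induction hypothesis gives
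$\Delta;\Gamma,\alpha\uc G[y/x]$. Now apply $(\exists_R)$ with $C=\alpha$. In every
other case, the assumed entailment gives the entailments needed for the premises of
the corresponding rule.
\end{proof}

\subsection*{Proofs of results from Section \ref{Other}}

\noindent\emph{Proposition \ref{sharp}.} Over $(\mathbb Z,<)$, answer checking is
decidable for primitive queries without universal goals, and for primitive queries
without guards.

\begin{proof}
We extend the gap-order argument of \cite{Rev}. In both fragments, all answers are
preserved by strictly increasing maps $\mathbb Z\to\mathbb Z$. Without universal
goals, this holds because answers are equivalent to existential formulas. Without
guards, every answer is equivalent to $\bot$ or to a conjunction of conditions
$x\approx y$ and $x+c\le y$ with $c\ge1$. To eliminate $\exists x$ from such a
conjunction, substitute for $x$ or pair its lower and upper bounds. The quantifier
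$\forall x$ turns each conjunct that mentions $x$, other than $x\approx x$, into
$\bot$.

A relation on $\mathbb Z^k$ preserved by these maps is described by finitely many
upward closed subsets of powers of $\mathbb N$. There is one for each order type of
tuples, and it gives the permitted gaps. The upward closed subsets of
$\mathbb N^j$ have no infinite strictly increasing chain, by Dickson's lemma, and
no infinite antichain, by Maclagan's theorem \cite{Mac}. They are thus
well-quasi-ordered by $\supseteq$, and so are finite tuples of them.

Run the saturation of Lemma \ref{upper}, discarding a relation if it is contained
in one already found for the same goal. It terminates by the well-quasi-ordering.
The rules are monotone, so at the end every answer is contained in a retained one.
By Lemma \ref{single}, this suffices to check $R$.
\end{proof}

\noindent\emph{Proposition \ref{open}.} For unrestricted queries, answer checking
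is undecidable over every domain. For queries without universal goals, it is
decidable if and only if $M$ is finite.

\begin{proof}
Given a two-counter machine, let $P$ be the following Horn program, with a
predicate for each state. The halting state has the fact $h(z,x,y)$. An increment
of the first counter gives
$s(z,x,y)\Leftarrow\pr{nx}(x,x')\wedge t(z,x',y)$. A test and decrement gives
\[
s(z,x,y)\Leftarrow x\approx z\wedge t(z,x,y),\qquad
s(z,x,y)\Leftarrow\pr{nx}(x',x)\wedge t'(z,x',y).
\]
The second counter is treated likewise. If $a_0,\dots,a_n$ are distinct, then
$s_0(a_0,a_0,a_0)$ has a ground derivation from $P$ and the facts
$\pr{nx}(a_i,a_{i+1})$ exactly when the machine halts with counters bounded by $n$.
Add the clauses
\[
\pr{grow}(z,x)\Leftarrow s_0(z,z,z),\qquad
\pr{grow}(z,x)\Leftarrow\forall y(\pr{nx}(x,y)\La\pr{grow}(z,y)).
\]
Up to equivalence, the answers to $\forall y_0\,\pr{grow}(y_0,y_0)$ are the
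sentences $\forall y_0\dots\forall y_n\beta$, where $\beta$ is an answer to
$s_0(y_0,y_0,y_0)$ from $P$ and the facts $\pr{nx}(y_i,y_{i+1})$. Such a $\beta$ is
an existentially quantified conjunction of equations, stating that one particular
derivation has a ground instance. A halting run gives a valid $\beta$. Conversely,
if $\forall y_0\dots\forall y_n\beta$ holds in $M$, it holds in every direct power
of $M$. Some power has more than $n$ elements. Giving the $y_i$ distinct values
there yields a halting run. This proves the first claim.

If $M$ is infinite, replace the second clause for $\pr{grow}$ by
\[
\begin{array}{l}
\pr{grow}(z,x)\Leftarrow\exists y\big(\pr{new}(z,x,y)\wedge
(\pr{nx}(x,y)\La\pr{grow}(z,y))\big),\\[1mm]
\pr{new}(z,x,y)\Leftarrow(x\approx y\La\bot)\wedge
\big(x\approx z\vee\exists w(\pr{nx}(w,x)\wedge\pr{new}(z,w,y))\big).
\end{array}
\]
Answers are now existentially quantified conjunctions of equations and
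disequations. So $\exists z\,\pr{grow}(z,z)$ has a true answer exactly when it has
a ground derivation over $M$. By induction along such a derivation, the assumed
facts form a path of distinct elements from $z$ to $x$, and $\pr{new}(z,x,y)$
succeeds exactly when $y$ is not on this path. Paths of every length can be built.
Hence the goal is provable if and only if the machine halts.

Finally, let $M$ be finite and let the query have no universal goals. Let $I$ be
the finite set of assignments to the free variables of the input that satisfy $R$.
We give variables values in $M^I$, starting with the evaluation maps. Consider
judgements of the form ``some answer to $G'$ from $\Delta'$ is true at every
coordinate in $J$'', where $J\subseteq I$ and the free variables of $\Delta'$ and
$G'$ have values in $M^I$. Definition \ref{answers} defines these judgements
inductively. A constraint is checked at each coordinate in $J$. A guard restricts
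$J$ to the coordinates where it holds. An existential quantifier chooses an element
of $M^I$. The other cases leave $J$ and the values unchanged.

These rules depend only on the formulas obtained by substituting the values for the
free variables. Up to renaming of bound variables, those are instances over the
finite set $M^I$ of finitely many formulas determined by the input. So there are
finitely many judgements, and the derivable ones can be computed. By Lemma
\ref{single}, answer checking asks for the judgement on $\Delta$, $G$ and $J=I$.
\end{proof}

\end{document}
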